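# The Best Separable Potential for Prediction with Experts' Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many algorithms for prediction with experts' advice weight each expert by a function of the time and of the regret to that expert, and then normalize. Harvey, Liaw, and Portella showed that one such *separable* player has optimal anytime regret $(\sqrt2+o(1))\sqrt{t\ln n}$ against independent Brownian experts. We ask what the best separable player achieves when the experts may be correlated.

The answer is $(c_\star+o(1))\sqrt{t\ln n}$, where $c_\star=1.5648\ldots$ is defined through a hypergeometric function. This lies strictly between the minimax constant $\sqrt2$ and the constant $2$ of multiplicative weights. An explicit potential attains it in continuous time and, up to an arbitrarily small loss, in discrete time. The continuous-time lower bound allows the potential to depend on $t$ and $n$ in any smooth way. We also show that $2\sqrt2$ is the optimal constant for separable players with a guarantee at every quantile, and that the player designed for independent experts has worst-case regret $(\frac12+o(1))\sqrt t\,\ln n$.

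## 1 Introduction

In the experts' problem, a player repeatedly chooses a distribution $p_t$ over $n$ experts, after which an adversary reveals gains $g_t\in[-1,1]^n$. The regret $R_{t,i}$ is the total gain of expert $i$ minus that of the player. An *anytime* player must keep $\max_iR_{t,i}$ small for all $t$ at once. The *$\varepsilon$-quantile regret* is the regret to the $\lceil\varepsilon n\rceil$-th best expert.

The textbook way to build a player is to choose a potential that is a sum over the experts and to play its normalized gradient (Cesa-Bianchi and Lugosi, 2006, Chapter 2). This gives $p_{t,i}\propto w(t,R_{t-1,i})$ for some function $w$, and we call such a player *separable*. Examples include the Multiplicative Weights Update method (MWU), polynomial weights, and NormalHedge.DT. To our knowledge, the best anytime bound known for a separable player with many experts is $2\sqrt{t\ln n}$, achieved by MWU.

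Harvey, Liaw, and Portella (2024), henceforth HLP, studied separable players against Brownian experts. With $w(t,x)=\operatorname{erfi}([x]_+/\sqrt{2t})$ they obtained regret $(\sqrt2+o(1))\sqrt{t\ln n}$ when the experts are independent. For general correlations they had to replace $x$ by $x/2$, which gives quantile regret $(2\sqrt2+o(1))\sqrt{t\ln(1/\varepsilon)}$. They left open whether this division by $2$ is needed. Cai et al. (2026) have since reached the anytime constant $\sqrt2$ against all adversaries, with a player that is not separable.

This suggests a broader question. *What is the best separable potential, and how much does correlation cost it?*

### 1.1 Our Contributions

Let $U$ be a non-zero odd solution of $(1-z^2)U''=U$, and let $z_0$ be the unique root in $(0,1)$ of $U(z)=(1-z)U'(z)$. Define
$$c_\star:=(1+z_0)\sqrt{2z_0}.$$
Numerically, $z_0=0.52588\ldots$ and $c_\star=1.56488\ldots$.

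- **A better potential.** We give a separable player with anytime regret at most $c_\star\sqrt{t\ln n}+3\sqrt t$ against arbitrarily correlated experts (Theorem 3.3). Given $\varepsilon$, the same construction bounds the $\varepsilon$-quantile regret, with $1/\varepsilon$ in place of $n$. Theorem 3.4 is a discrete-time version.
- **A matching lower bound.** No separable player has a leading constant below $c_\star$ (Theorem 4.4). One constant covariance matrix defeats all of them. Separable players therefore cannot be minimax optimal.
- **The constant $2\sqrt2$ is optimal for quantile regret.** A separable player with regret $o(\sqrt{\ln n})\sqrt t$ to the median expert has worst-case regret at least $(2\sqrt2-o(1))\sqrt{t\ln n}$ to the best one (Theorem 5.1). So no other choice of potential improves the leading constant in HLP's bound for all quantiles.
- **The division by $2$ is needed.** Without it, HLP's player has worst-case regret $(\frac12+o(1))\sqrt t\,\ln n$, so even the order in $n$ is lost (Theorem 5.2).

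The lower bounds carry over to discrete-time players whose weights have a scaling limit (Proposition 6.1).

All of these results come from one effect. Suppose two blocs of experts move in opposite directions and receive probabilities $(1-z)/2$ and $(1+z)/2$. Then the regrets of the lighter bloc move at speed $1+z$, and those of the heavier bloc at speed $1-z$. To beat MWU, a potential must use a larger learning rate for the leading experts. The adversary exploits this by making the leaders the lighter bloc.

### 1.2 Related Work

**Optimal anytime regret.** The fixed-time constant for many experts is $\sqrt2$ (Cesa-Bianchi et al., 1997), and Cai et al. (2026) match it by aggregating MWU instances over a grid of horizons. Harvey et al. (2020) solved the case of two experts with a confluent hypergeometric potential.

**Potentials and quantile regret.** Potential-based players go back to Blackwell (1956) and Hart and Mas-Colell (2001). Quantile regret is due to Chaudhuri et al. (2009), and NormalHedge.DT to Luo and Schapire (2014). The constant $2\sqrt2$ also follows from Zhang et al. (2022). Our upper bound follows HLP's method of designing a potential through Itô's formula and then discretizing. Our lower bounds do not cover players with a data-dependent clock, such as NormalHedge (Chaudhuri et al., 2009; Freund et al., 2026). Nor do they cover players that normalize by shifting the regrets, as follow-the-regularized-leader generally does.

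**Lower bounds for families of algorithms.** The closest work is by Gravin et al. (2017), who prove fixed-time lower bounds for MWU with general learning rate schedules. Their adversary makes two teams oscillate and then advances a single expert. Lemma 4.1 is a continuous version of that idea, proved in the manner of the support theorem of Stroock and Varadhan (1972). The new difficulty here is that the shape of the weight function is arbitrary. Even-Dar et al. (2008) study a trade-off related to Theorem 5.1, between regret to the best expert and regret to the average.

### 1.3 Basic Notation

We write $\mathbf 1$ for the all-ones vector, $e_i$ for the standard basis vectors, $\Delta_n$ for the simplex, $[x]_+$ for $\max\{x,0\}$, and $L$ for $\ln n$. The $\lceil\varepsilon n\rceil$-th largest entry of $x\in\mathbb R^n$ is $\operatorname{quantile}(\varepsilon,x)$.

## 2 Separable Players in the Continuous Prediction Problem

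We use HLP's model, which builds on Freund (2009). Let $B$ be a standard Brownian motion in $\mathbb R^n$. The gains satisfy $dG_i=\langle v_i(t),dB\rangle$, where the $v_i(t)$ are continuous adapted unit vectors with Gram matrix $\Sigma(t)$. A player is a predictable process $p(t)\in\Delta_n$. Its gain is $A(t)=\int_0^t\langle p,dG\rangle$ and its regret vector is $R=G-A\mathbf 1$. Thus $d[R_i]_t=\sigma_i^2\,dt$, where
$$\sigma_i^2:=(e_i-p)^{\mathsf T}\Sigma(e_i-p)=\Big\|v_i-\sum_jp_jv_j\Big\|^2\le4.$$

A player **guarantees $\gamma$ at level $\varepsilon$** if, almost surely, $\operatorname{quantile}(\varepsilon,R(t))\le\gamma\sqrt t$ for all $t$. When $\varepsilon=1/n$ we simply say that it **guarantees $\gamma$**. These are worst-case notions: a violation of any positive probability counts.

**Definition 2.1.** A *weight function* is a locally Lipschitz map $w\colon(0,\infty)\times\mathbb R\to[0,\infty)$ that is non-decreasing in $x$, positive for $x>0$, and $C^1$ with $\partial_xw>0$ on $\{w>0\}$. It may depend on $n$. A player is *separable* with weight $w$ if $p_i(t)\propto w(t,R_i(t))$ whenever these weights are not all zero.

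The potential of such a player is $\Phi(t,x):=\sum_i\int_1^{x_i}w(t,u)\,du$, and its *local learning rate* is $\eta:=\partial_x\ln w$. Since $\langle p,dR\rangle=0$, we have Blackwell's identity
$$\sum_iw(t,R_i(t))\,dR_i(t)=0.\tag{1}$$
While all weights are positive, Itô's formula therefore gives
$$d\Phi(t,R(t))=(\partial_t\Phi+\Lambda D)(t,R(t))\,dt,\tag{2}$$
where
$$\Lambda(t,x):=\sum_iw(t,x_i),\qquad D(t,x):=\frac12\sum_ip_i\,\eta(t,x_i)\,\sigma_i^2,\qquad p_i=\frac{w(t,x_i)}{\Lambda(t,x)}.$$

Our explicit players have $w(t,x)=W(x/\sqrt t)$. For these we set
$$F(\xi):=\int_{-\infty}^\xi W,\qquad \xi_i:=\frac{R_i(t)}{\sqrt t},\qquad \Psi(t):=\sum_iF(\xi_i).$$
Then $\Psi$ is locally absolutely continuous and
$$2t\,\Psi'(t)=\sum_i\big(W'(\xi_i)\sigma_i^2-\xi_iW(\xi_i)\big).\tag{3}$$
By the Itô–Tanaka formula, this remains true if $W$ has a corner at $0$. Since $\mathbb E\,\xi_i^2\le4$, we also have, for every $c>0$,
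$$t^c\,\Psi(t)\to0\quad\text{in probability as }t\downarrow0.\tag{4}$$

## 3 Regret Bounds with a Hypergeometric Learning Rate

We specify the potential through its local learning rate. Normalize $U$ so that $U'(z_0)=1$. For $|z|\le z_0$ define
$$Y(z):=\frac12\Big(U'(z)+\frac{U(z)}{1+z}\Big),\qquad X(z):=(1+z)^2\,Y(z)-(1+z)\,U(z).$$
Put $x_0:=(1-z_0)^2$, $x_1:=z_0(1+z_0)$ and $y_1:=1/(1+z_0)$. Define $y\colon\mathbb R\to[0,y_1]$ by $y(X(z))=Y(z)$, with $y=0$ below $x_0$ and $y=y_1$ above $x_1$. The next lemma, proved in Appendix A, collects what we need.

**Lemma 3.1.**

(i) *The function $(1+z)Y'(z)$ is positive and even, $Y(-z_0)=0$, and $Y(z_0)=y_1$.*

(ii) *The function $y$ is well defined, non-decreasing and $5$-Lipschitz, and*
$$\int_{x_0}^{x_1}y\,dx=\int_{-z_0}^{z_0}(1+z)^2\,YY'\,dz=\frac{z_0}2.$$

(iii) *Let $H(r):=\sup_{x\ge x_0}(r^2y(x)-x)$. For all $a\in[0,1]$,*
$$(1+a)H(1-a)+(1-a)H(1+a)\le0.$$

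Fix $\varepsilon\in(0,1)$. Let $M:=\sqrt{2\ln(1/\varepsilon)/z_0}$, so that $Mx_1=c_\star\sqrt{\ln(1/\varepsilon)}$. Let $\xi_0:=2+Mx_0$ and define
$$\rho(\xi):=1+M\,y\Big(\frac{\xi-2}M\Big),\qquad W(\xi):=\exp\int_{\xi_0}^\xi\rho.\tag{5}$$
Since $\rho\ge1$, we have $F\le W$. By Lemma 3.1(ii),
$$F(3+Mx_1)>W(2+Mx_1)\ge e^{M^2z_0/2}=1/\varepsilon.\tag{6}$$

The following lemma bounds the drift (3) for every correlation structure, by reducing to two opposite blocs.

**Lemma 3.2.** *Let $\xi\in\mathbb R^n$, let $p\in\Delta_n$ satisfy $p_i\propto W(\xi_i)$, and let $v_1,\dots,v_n$ be vectors of norm at most $1$. With $\sigma_i=\|v_i-\sum_jp_jv_j\|$,*
$$\sum_i\big(W'(\xi_i)\sigma_i^2-\xi_iW(\xi_i)\big)\le\frac ne-\sum_iF(\xi_i).$$

**Proof.** Write $\sum_jp_jv_j=a\hat v$ with $a\in[0,1]$ and $\|\hat v\|=1$. Let $u_i:=\langle v_i,\hat v\rangle\in[-1,1]$. Then $\sum_ip_iu_i=a$ and
$$\sigma_i^2\le1-2au_i+a^2=\frac{1+u_i}2(1-a)^2+\frac{1-u_i}2(1+a)^2.\tag{7}$$
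For all $r\ge0$ and all $i$,
$$r^2\rho(\xi_i)-\xi_i\le r^2-2+MH(r)+[\xi_0-\xi_i]_+.$$
For $\xi_i\ge\xi_0$ this is the definition of $H$. For $\xi_i<\xi_0$ it follows from $\rho(\xi_i)=1$ and $H(r)\ge-x_0$.

Apply this with $r=1\mp a$ and sum with weights $p_i(1\pm u_i)/2$. These weights total $(1\pm a)/2$, so by Lemma 3.1(iii) the terms in $H$ contribute at most $0$. Hence
$$\sum_ip_i\big(\rho(\xi_i)\sigma_i^2-\xi_i\big)\le(1-a^2)-2+\sum_ip_i[\xi_0-\xi_i]_+.$$
Now multiply by $\sum_iW(\xi_i)$. Below $\xi_0$ we have $W(\xi)=e^{\xi-\xi_0}$, so $W(\xi)[\xi_0-\xi]_+\le1/e$. The claim follows from $F\le W$. ∎

**Theorem 3.3.** *Against any adversary, the separable player with weight $W(x/\sqrt t)$ from (5) guarantees $c_\star\sqrt{\ln(1/\varepsilon)}+3$ at level $\varepsilon$. In particular, for $\varepsilon=1/n$, almost surely*
$$\max_iR_i(t)\le c_\star\sqrt{t\ln n}+3\sqrt t\qquad\forall t\ge0.$$

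Appendix B verifies that this player exists despite the singularity at $t=0$.

**Proof.** By (3) and Lemma 3.2, $2t\Psi'\le n/e-\Psi$. So $\sqrt t\,(\Psi(t)-n/e)$ is non-increasing, and (4) gives $\Psi(t)\le n/e$ for all $t$, almost surely. By (6), fewer than $\varepsilon n$ experts can have $\xi_i\ge3+Mx_1$. ∎

### 3.1 Discretization

The same potential works in discrete time if its clock runs slightly fast. Fix $\delta\in(0,1]$. Set $\tau_0:=\big(2(6+M)/\ln(1+\delta)\big)^2$ and $\tau_t:=\tau_0+(1+\delta)t$. In round $t$, play $p_{t,i}\propto W(R_{t-1,i}/\sqrt{\tau_t})$.

**Theorem 3.4.** *For all gains in $[-1,1]^n$ and all $t$,*
$$\operatorname{quantile}(\varepsilon,R_t)\le\big(c_\star\sqrt{\ln(1/\varepsilon)}+3\big)\sqrt{(1+\delta)t+\tau_0}.$$

**Proof.** By (6), it suffices to show that $\Psi_t:=\sum_iF(R_{t,i}/\sqrt{\tau_t})\le n$. This holds at $t=0$, since $F(0)\le W(0)\le1$.

The function $W'=\rho W$ is increasing, and $(\ln W')'=\rho+\rho'/\rho\le6+M$. Thus $W'(\xi+h)\le(1+\delta)W'(\xi)$ for all $h\le2/\sqrt{\tau_0}$. Integrating twice gives the same inequality for $F$.

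Fix $t\ge1$, and let $\xi:=R_{t-1}/\sqrt{\tau_t}$ and $r:=R_t-R_{t-1}$. Then $|r_i|\le2$ and $\sum_iW(\xi_i)r_i=0$. Let $\kappa:=\sqrt{\tau_t/\tau_{t-1}}-1\ge(1+\delta)/(2\tau_t)$. Taylor's theorem and convexity give, respectively,
$$\Psi_t\le\sum_iF(\xi_i)+\kappa\sum_iW'(\xi_i)r_i^2,\qquad\Psi_{t-1}\ge\sum_iF(\xi_i)+\kappa\sum_i\xi_iW(\xi_i).$$
Lemma 3.2, with the scalars $v_i=g_{t,i}$, yields $\Psi_t-\Psi_{t-1}\le\kappa\big(n/e-\sum_iF(\xi_i)\big)$. If $\sum_iF(\xi_i)\ge n/e$, then $\Psi_t\le\Psi_{t-1}$. Otherwise $\Psi_t\le(1+\delta)\sum_iF(\xi_i)\le n$. ∎

## 4 A Matching Lower Bound

Partition the experts into $E_0,E_+,E_-$ with $|E_0|=|E_+|=\lfloor n/4\rfloor$. We call $E_+$ and $E_-$ the *blocs*. Let $g\in\{\pm1\}^n$ equal $1$ exactly on $E_+$. The adversary uses the constant covariance
$$\Sigma_g:=\Big(1-\frac1n\Big)gg^{\mathsf T}+\frac1nI.\tag{8}$$

By (2), the potential changes at a finite rate, whereas Brownian motion can travel any distance in an instant. So the regret vector can reach every point of a level set of the potential. Define
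$$K(t):=\operatorname{ess\,sup}\Phi(t,R(t)),\qquad C_t:=\{x:\Phi(t,x)\le K(t)\},\qquad h_t(p):=\sup_{x\in C_t}\langle p,x\rangle.$$
The next lemma makes this precise. Its proof is in Appendix C.

**Lemma 4.1.** *Let $n\ge2$, let $\Sigma$ be constant and positive definite, and suppose that a separable player guarantees $\gamma$. For every $t>0$ and every $p\in\Delta_n$ with positive entries:*

(i) *The origin is an interior point of $C_t$. If the player guarantees $m$ at level $\varepsilon$, then $\operatorname{quantile}(\varepsilon,x)\le m\sqrt t$ for all $x\in C_t$. In particular, $0\le h_t(p)\le\gamma\sqrt t$.*

(ii) *There is a unique point $x=x(t,p)$ with $\Phi(t,x)=K(t)$ whose weight vector is a positive multiple of $p$. It satisfies $h_t(p)=\langle p,x\rangle$.*

(iii) *The map $t\mapsto h_t(p)$ is non-decreasing, and its lower right derivative is at least $D(t,x(t,p))$.*

For the rest of this section we assume that a separable player guarantees $\gamma$ against $\Sigma_g$. We first reduce the problem to a single time.

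**Lemma 4.2.** *Let $P\in\Delta_n$ be a random vector with positive entries. Then*
$$\inf_{t>0}\ \mathbb E\Big[2\sqrt t\,D(t,x(t,P))-\frac{h_t(P)}{\sqrt t}\Big]\le0.$$

**Proof.** Suppose the infimum is $c>0$. The function $\bar h(t):=\mathbb E\,h_t(P)$ is non-decreasing. By Fatou's lemma, $\bar h'(t)\ge\mathbb E\,D(t,x(t,P))$ almost everywhere. So $(\bar h/\sqrt t)'\ge c/(2t)$ almost everywhere. The singular part of $d\bar h$ is non-negative, so $\bar h(t)/\sqrt t\to\infty$. This contradicts Lemma 4.1(i). ∎

We now need a law for $P$ that works for all weight functions. Fix $\beta_1,\dots,\beta_k>0$ with $\sum_j\beta_j=1-2\alpha<1$. Cut $[-(1-\alpha)L,-\alpha L]$, from left to right, into *windows* $J_1,\dots,J_k$ of lengths $\beta_jL$.

A *test* assigns to the two blocs positive masses that sum to $1$. It also assigns a window to $E_+$, and either assigns a window to $E_-$ or declares $E_-$ *flat*. The test produces $P:=\pi/\sum_i\pi_i$, where the $\pi_i$ are independent and chosen as follows.

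- The $i$-th member of $E_0$ gets $1/(iL^2)$.
- A flat bloc divides its mass equally among its members.
- In a bloc $E$ with mass $q$ and window $J_j$, the variable $\ell=\ln\pi_i$ has density $qe^{-\ell}/(|E|\beta_jL)$ on $J_j$. With the remaining probability, $\pi_i=1/(nL^2)$.

The density has total mass $O(n^{-\alpha})$, so tests are well defined for large $n$.

**Lemma 4.3.** *Fix $\beta$ and finitely many tests that together use every window. For each $t$ there are $d_1,\dots,d_k>0$ with the following property. If one of the tests gives a bloc $E$ mass $q$ and window $J_j$, then $x=x(t,P)$ satisfies*
$$\sqrt t\ \mathbb E\sum_{i\in E}P_i\,\eta(t,x_i)\,\sigma_i^2\ge(1-o(1))\,4q(1-q)^2\,\frac{\beta_jL}{d_j},\tag{9}$$
$$\mathbb E\sum_{i\in E}P_i\Big(\gamma-\frac{x_i}{\sqrt t}\Big)\ge(1-o(1))\,q\sum_{l>j}d_l.\tag{10}$$
*The $o(1)$ terms, as $n\to\infty$, are uniform in $w$, $t$ and $\gamma$.*

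Roughly, $d_j\sqrt t$ is the distance over which $\ln w$ crosses window $j$. If it is short, the learning rate there is high and the potential grows quickly. If it is long, the best expert can be far ahead. We prove the lemma in Section 4.1.

**Theorem 4.4.** *If a separable player guarantees $\gamma$ against $\Sigma_g$, then $\gamma\ge(c_\star-o(1))\sqrt{\ln n}$, where the $o(1)$ term depends only on $n$.*

**Proof.** Let $k$ be even and cut $[-z_0,z_0]$ into $k$ equal intervals. Let $\nu_j$ be the increase of $Y/y_1$ on the $j$-th interval, so that $\sum_j\nu_j=1$. Writing $\bar\jmath:=k+1-j$, set
$$q_j:=\frac{\nu_j}{\nu_j+\nu_{\bar\jmath}},\qquad r_j:=2(1-q_j),\qquad N_j:=\sum_{l<j}\nu_l.$$
For each $j>k/2$, take the test that gives $E_+$ mass $q_j$ and window $J_j$, and gives $E_-$ mass $q_{\bar\jmath}$ and window $J_{\bar\jmath}$. Draw $P$ by running this test with probability $\nu_j+\nu_{\bar\jmath}$.

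The terms of (9) and (10) are non-negative for every expert, including those in $E_0$. Summing, and then applying the AM–GM inequality, we get for every $t$
$$\begin{aligned}\gamma+\mathbb E\Big[2\sqrt t\,D-\frac{h_t(P)}{\sqrt t}\Big]&\ge(1-o(1))\sum_j\Big(\frac{\nu_jr_j^2\beta_jL}{d_j}+N_jd_j\Big)\\&\ge(2-o(1))\sqrt L\,\sum_j\sqrt{\beta_j\nu_jr_j^2N_j}.\end{aligned}$$
By Lemma 4.2, the last expression is a lower bound on $\gamma$. The supremum over $\beta$ of its sum is $\sqrt{Q_k}$, where $Q_k:=\sum_j\nu_jr_j^2N_j$. So $\gamma\ge(2\sqrt{Q_k}-o(1))\sqrt L$ for each even $k$.

By Lemma 3.1(i), $Y'(z)/Y'(-z)=(1-z)/(1+z)$. Hence $r_j-(1+z)\to0$ as $k\to\infty$, uniformly over $j$ and over $z$ in the $j$-th interval. By Lemma 3.1(ii),
$$Q_k\to\frac1{y_1^2}\int_{-z_0}^{z_0}(1+z)^2\,YY'\,dz=\frac{z_0(1+z_0)^2}2=\frac{c_\star^2}4.\qquad∎$$

### 4.1 Proof of Lemma 4.3

Fix $t$. For a vector $\pi$, define $c(\pi)$ by $w(t,x_i)=e^{c(\pi)}\pi_i$, where $x=x(t,\pi/\sum_i\pi_i)$. We use one fact repeatedly. Of two such points, neither has strictly larger weights than the other in every coordinate, even after permuting coordinates. This is because both lie on the same level set of the symmetric function $\Phi(t,\cdot)$.

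**The multiplier is nearly constant.** Call a possible outcome $\pi$ of a test *tame* if $\sum_i\pi_i\le2$. For large $n$, its $i$-th largest entry satisfies
$$\frac1{4iL^2}\le\pi_{(i)}\le\frac2i.$$
For $i\le n/4$ the lower bound comes from $E_0$. For $i>n/4$ it holds because every entry is at least $1/(nL^2)$. By the fact above, any two tame vectors have $|c(\pi)-c(\pi')|\le b:=\ln(8L^2)$.

Let $c_0$ be the value of $c$ at one tame vector. Let $J_j'$ be the interval $J_j+c_0$ with length $b$ removed from each end. Then $|J'_j|=(1-o(1))\beta_jL$.

**The masses concentrate.** In a bloc of mass $q$, the sum of the $\pi_i$ has mean $q+o(1)$ and variance $O(n^{-\alpha})$. Each of its terms is at most $n^{-\alpha}$. The sum over $E_0$ is $o(1)$.

Fix $i\in E$. By Chebyshev's inequality, with probability $1-o(1)$ the other coordinates are such that, for *every* value $\ell=\ln\pi_i\in J_j$, the vector $\pi$ is tame and
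$$P_i=(1+o(1))e^\ell,\qquad\sigma_i^2\ge\Big(1-\frac1n\Big)(g_i-\langle P,g\rangle)^2=(1+o(1))\,4(1-q)^2.\tag{11}$$

**One expert sweeps its window.** Fix such values of the other coordinates, and let $\lambda(\ell):=\ell+c(\pi)=\ln w(t,x_i)$. When $\ell$ increases, $c$ cannot increase, since then all weights would increase. Likewise $\lambda$ cannot decrease, since then all weights would decrease. So $\lambda$ is non-decreasing and $1$-Lipschitz. Because $|c-c_0|\le b$, its range contains $J_j'$.

Let $\chi$ be the inverse of $\ln w(t,\cdot)$, and define $d_j:=|\chi(J'_j)|/\sqrt t$. Since $\eta(t,\chi(\lambda))=1/\chi'(\lambda)$, a change of variables and the Cauchy–Schwarz inequality give
$$\int_{J_j}\eta(t,x_i)\,d\ell\ \ge\ \int_{J'_j}\frac{d\lambda}{\chi'(\lambda)}\ \ge\ \frac{|J'_j|^2}{d_j\sqrt t}.$$
The factor $e^\ell$ in (11) cancels the factor $e^{-\ell}$ in the density of $\ell$. Summing over $i\in E$ proves (9).

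**Distance to the top.** The sweep shows that every point of each $\chi(J'_l)$ is a coordinate of a point of $C_t$. So these disjoint intervals all lie in $(-\infty,\gamma\sqrt t]$. If $\pi$ is tame and $i\in E$, then $\ln w(t,x_i)\le\max J_j+c_0+b$. For $j<k$, this is the left endpoint of $J'_{j+1}$. Hence $\gamma-x_i/\sqrt t\ge\sum_{l>j}d_l$.

With probability $1-o(1)$, the vector $\pi$ is tame and $\sum_{i\in E}P_i=q+o(1)$. On the remaining event the terms in (10) are still non-negative. This proves (10). ∎

## 5 Quantile Regret and the Confluent Hypergeometric Potential

The player of Section 3 is tuned to one level $\varepsilon$. HLP's player guarantees $2\sqrt{2\ln(1/\varepsilon)}+6$ at every level simultaneously. For separable players, the larger constant is unavoidable.

**Theorem 5.1.** *Fix $q\in(0,1)$. If a separable player guarantees $\gamma$ against $\Sigma_g$, and also guarantees $m$ at level $1/2$, then*
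$$\gamma+\frac mq\ge(1-q-o(1))\,2\sqrt{2\ln n}.$$
*In particular, $m=o(\sqrt{\ln n})$ forces $\gamma\ge(2\sqrt2-o(1))\sqrt{\ln n}$. Hence a guarantee of $c\sqrt{\ln(1/\varepsilon)}+O(1)$ at all levels and for all $n$ requires $c\ge2\sqrt2$.*

**Proof.** Choose $j$ uniformly from $\{1,\dots,k\}$. Run the test that gives $E_+$ mass $q$ and window $J_j$, with $E_-$ flat. The coordinates of $x=x(t,P)$ in $E_-$ are equal, and $|E_-|\ge n/2$. By Lemma 4.1(i), they are at most $m\sqrt t$, and $m\ge0$. Therefore
$$\frac{\mathbb E\,h_t(P)}{\sqrt t}\le m+(q+o(1))\gamma-\mathbb E\sum_{i\in E_+}P_i\Big(\gamma-\frac{x_i}{\sqrt t}\Big).$$
As before, Lemmas 4.2 and 4.3 and the AM–GM inequality give
$$m+(q+o(1))\gamma\ge(4-o(1))\,q(1-q)\sqrt L\,\sum_j\sqrt{\frac{\beta_j(j-1)}{k^2}}.$$
The supremum of the sum over $\beta$ is $\sqrt{(k-1)/(2k)}$, which tends to $1/\sqrt2$ as $k\to\infty$. ∎

We next determine what happens to HLP's potential without the division by $2$. Up to a constant factor, its weight is $W(x/\sqrt t)$ with
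$$W(\xi):=\int_0^{[\xi]_+}e^{u^2/2}\,du.\tag{12}$$
For $\xi>0$, let $\rho:=W'/W$ and $\omega(\xi):=\xi-\rho(\xi)$. Appendix A shows that
$$\rho(\xi)\ge\frac1\xi,\quad\omega(\xi)<1,\qquad\text{and, as }\xi\to\infty,\quad\omega(\xi)\sim\frac1\xi,\quad F(\xi)\sim\frac{W(\xi)}\xi\sim\frac{e^{\xi^2/2}}{\xi^2}.\tag{13}$$

**Theorem 5.2.** *Fix $\delta\in(0,1)$ and let $n$ be sufficiently large. A separable player with the weight (12) guarantees $\frac{1+\delta}2\ln n$ against every adversary. It does not guarantee $\frac{1-\delta}2\ln n$ against the covariance (8) with $g=(1,-1,\dots,-1)$.*

**Proof.** *Upper bound.* Fix $b$ with $2/(1+\delta)<b<2$. Consider a time at which $\Psi=F(\zeta)$ with $\zeta\ge(1+\delta)L/2$. Then $\xi_i\le\zeta$ for all $i$, and $n\le e^{2\zeta/(1+\delta)}$.

By (13), the sums of $F$, $W$ and $W'$ over the experts with $\xi_i<\zeta-b$ are at most $e^{-\Omega(\zeta)}\Psi$. It follows that $\Lambda=\sum_iW(\xi_i)\ge(1-o(1))\zeta\Psi$. Put $\tilde\xi_i:=\max\{\xi_i,\zeta-b\}$ and $\rho_i:=\rho(\tilde\xi_i)$. Then (3) gives
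$$\frac{2t\Psi'}\Lambda\le\sum_ip_i(\rho_i\sigma_i^2-\tilde\xi_i)+o(1/\zeta).$$
The $\rho_i$ lie in an interval of length $b+o(1)$. So their mean absolute deviation from $\bar\rho:=\sum_ip_i\rho_i$ is at most $b/2+o(1)$. By (7),
$$\sum_ip_i\rho_i\sigma_i^2\le(1-a^2)\bar\rho-2a\sum_ip_i(\rho_i-\bar\rho)u_i\le\bar\rho-a^2\bar\rho+a(b+o(1))\le\bar\rho+\frac{b^2+o(1)}{4\zeta}.$$
Also $\bar\rho=\sum_ip_i\tilde\xi_i-(1+o(1))/\zeta$. Since $b<2$, we obtain $t\Psi'\le-c\Psi$ for some $c=c(\delta)>0$. Thus $t^c\,[\Psi(t)-F((1+\delta)L/2)]_+$ is non-increasing. By (4) it is identically zero, which proves the upper bound.

*Lower bound.* Suppose the player guarantees $\gamma=(1-\delta)L/2$. By Lemma 4.1(i),
$$C_t/\sqrt t=\Big\{\xi:\sum_iF(\xi_i)\le k(t)\Big\}\quad\text{for some }k(t)\in(0,F(\gamma)].$$
Let $\bar k:=\sup_tk(t)$. It suffices to find a point $\xi>0$ with $\sum_iF(\xi_i)=\bar k$ and
$$f(\xi):=\sum_ip_i\big(\rho(\xi_i)\sigma_i^2-\xi_i\big)>0,\qquad\text{where }p_i\propto W(\xi_i).$$
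Indeed, fix this $p$. Then $h_t(p)/\sqrt t$ is a continuous, strictly increasing function of $k(t)$. Whenever it is close to its supremum, $x(t,p)/\sqrt t$ is close to $\xi$. By Lemma 4.1(iii), its lower right derivative is then at least $f(\xi)/(4t)$. It has no downward jumps, so it must grow without bound, a contradiction.

Consider the points $(\xi_+,\xi_-,\dots,\xi_-)$ of the level $\bar k$ with $0<\xi_-\le\xi_+$, and note that $\xi_+\le\gamma$. Write $p_1=(1-z)/2$. Along this curve $z$ runs from $-1$ to $1-2/n$, so we may choose a point with $z=1/(\xi_++2)$. At this point,
$$W(\xi_+)/W(\xi_-)\ge(n-1)/3.\tag{14}$$
Since $\langle p,g\rangle=-z$,
$$f(\xi)\ge\Big(1-\frac1n\Big)T-\frac{(1-z)\xi_++(1+z)\xi_-}2,\qquad T:=(1-z^2)\,\frac{(1+z)\rho(\xi_+)+(1-z)\rho(\xi_-)}2.$$

Suppose that $f(\xi)\le0$ for infinitely many $n$. Then $T=O(\xi_+)$. Pass to a subsequence on which each of $\xi_\pm$ is bounded or tends to infinity. If $\xi_+$ is bounded, then (14) gives $\xi_-\to0$, so $T\to\infty$ by (13). This is impossible, so $\xi_+\to\infty$.

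Put $d:=\xi_+-\xi_-$ and substitute $\rho(\xi)=\xi-\omega(\xi)$. This gives
$$f(\xi)\ge zd-z^2\xi_+-\tfrac{1+z}2\,\omega(\xi_+)-\tfrac12[\omega(\xi_-)]_+-T/n,$$
and hence
$$\xi_+f(\xi)\ge(1-o(1))\,d-\tfrac32-\tfrac12\xi_+[\omega(\xi_-)]_+-o(1).$$

If $\xi_-$ is bounded, the right side tends to infinity, because $\omega<1$. If $\xi_-\to\infty$, then $\xi_+\omega(\xi_-)\sim1+d/\xi_-$, so the right side is $(1-o(1))d-2-o(1)$. In that case (14) gives
$$\ln\frac{n-1}3\le\int_{\xi_-}^{\xi_+}\rho\le\gamma d,$$
so $d\ge(2-o(1))/(1-\delta)$. In both cases $f(\xi)>0$ for large $n$, a contradiction. ∎

## 6 Lower Bounds in Discrete Time

Consider a discrete-time player with $p_{t,i}\propto w_t(R_{t-1,i})$. Say that it *has scaling limit $W$* if $W(x/\sqrt t)$ is a weight function and, for some constants $a_t>0$, we have $a_tw_t(\xi\sqrt t)\to W(\xi)$ locally uniformly as $t\to\infty$. This covers MWU with rate $c/\sqrt t$, polynomial weights, NormalHedge.DT, HLP's discrete algorithm, and the player of Section 3.1.

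In discrete time, a guarantee of $\gamma$ at level $\varepsilon$ means that $\operatorname{quantile}(\varepsilon,R_t)\le\gamma\sqrt t+o(\sqrt t)$ as $t\to\infty$, uniformly over gain sequences.

**Proposition 6.1.** *Theorems 4.4 and 5.1 hold for discrete-time players that have a scaling limit. The lower bound of Theorem 5.2 holds when that limit is (12).*

**Proof.** The lower-bound proofs use only the guarantees and the following properties:

- $G$ is a Brownian motion with covariance $\Sigma_g$ in some filtration;
- $R=G-A\mathbf 1$, where $A$ is a continuous martingale with $A(0)=0$ and $d[A]_t\le dt$;
- the identity (1) holds.

Draw the gains independently in each round. With probability $1-1/n$ use $\pm g$ with a fair sign, and otherwise use independent fair signs. These gains have mean $0$ and covariance $\Sigma_g$.

The processes $N^{-1/2}(G_{\lfloor Nt\rfloor},A_{\lfloor Nt\rfloor})$ are martingales whose coordinates have increments at most $N^{-1/2}$. A subsequence therefore converges in law to a continuous martingale $(G,A)$ with $[G]_t=t\Sigma_g$ and $d[A]_t\le dt$. By Lévy's characterization, $G$ is a Brownian motion in the filtration of $(G,A)$. The guarantees pass to the limit.

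It remains to check (1). In every round, $\sum_ia_tw_t(R_{t-1,i})(R_{t,i}-R_{t-1,i})=0$. Stochastic integrals converge in law when the adapted integrands and the integrators converge jointly in the Skorokhod topology, provided the integrators are martingales with uniformly bounded expected quadratic variation (Kurtz and Protter, 1991, Theorem 2.2). Applying this on compact subintervals of $(0,\infty)$ gives (1) with $w(t,x)=W(x/\sqrt t)$. ∎

## Appendix A. Properties of the Hypergeometric Functions

Up to scaling,
$$U(z)=z\cdot{}_2F_1\Big(\tfrac{1+i\sqrt3}4,\tfrac{1-i\sqrt3}4;\tfrac32;z^2\Big).$$
Explicitly, $U'(z)=\sum_{k\text{ odd}}b_kz^{k-1}$ with $b_1=1$ and $b_{k+2}=\frac{k^2-k+1}{k(k+1)}b_k$. All $b_k$ lie in $(0,1]$. So on $[0,1)$ we have $z\le U\le zU'$ and $U'\le1/(1-z^2)$.

The function $U-(1-z)U'$ is therefore negative at $0$ and positive near $1$. Its derivative is $2U'-U/(1+z)>0$. So $z_0$ exists and is unique, and summing the series gives its numerical value.

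**Proof of Lemma 3.1.** With our normalization, $U'(\pm z_0)=1$ and $U(\pm z_0)=\pm(1-z_0)$. So $(X,Y)$ equals $(x_0,0)$ at $-z_0$ and $(x_1,y_1)$ at $z_0$. The differential equation gives
$$(1+z)Y'=\frac{U'}2+\frac{zU}{1-z^2},$$
which is positive and even. This proves (i).

Since $((1+z)U)'=2(1+z)Y$, we have $X'=(1+z)^2Y'>0$. So $y$ is well defined and has slope $(1+z)^{-2}\le(1-z_0)^{-2}<5$ at $X(z)$. In particular, $y$ is concave on $[x_0,\infty)$. Integrating over $[-z_0,z_0]$,
$$\int(YX'+XY')\,dz=x_1y_1=z_0,\qquad\int(YX'-XY')\,dz=\int U\cdot(1+z)Y'\,dz=0,$$
where the last integrand is odd. Adding these identities proves (ii).

For (iii), first let $a\le z_0$. By concavity, the supremum $H(1\pm a)$ is attained at $X(\pm a)$ and equals $(1\pm a)U(\pm a)$. The expression in (iii) is then $(1-a^2)(U(-a)+U(a))=0$.

For $a\ge z_0$, the suprema $H(1+a)$ and $H(1-a)$ are attained at $x_1$ and $x_0$ respectively. The expression becomes
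$$(1-a)\big((1+a)^2y_1-x_1\big)-(1+a)x_0.$$
This cubic has second derivative $-(2+6a)y_1<0$. Substitution shows that both the cubic and its derivative vanish at $a=z_0$. So it is non-positive on $[z_0,1]$. ∎

**Proof of (13).** For $\xi>0$ we have $W\le\xi e^{\xi^2/2}$, which gives $\rho\ge1/\xi$. The same bound shows that $2(e^{\xi^2/2}-1)-\xi W$ is non-decreasing from $0$. Hence $\rho>\xi/2$, and so $\omega<1$ on $(0,2]$.

Next, $\omega'=1-\rho\omega$. At a first point $\xi>2$ with $\omega=1$, this would give $\omega'=2-\xi<0$, which is impossible.

Finally, integration by parts gives $W=e^{\xi^2/2}(\xi^{-1}+\xi^{-3}+O(\xi^{-5}))$ and $F=\xi W-e^{\xi^2/2}+1$. These imply the asymptotic claims. ∎

## Appendix B. Ensuring Existence of the Player Strategy

Let $W$ be as in (5), and let $p(t,x)\in\Delta_n$ satisfy $p_i(t,x)\propto W(x_i/\sqrt t)$. For $s>0$, consider the scalar equation
$$dA=\langle p(t,G-A\mathbf 1),dG\rangle\qquad\text{on }[s,\infty).$$
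Its coefficient is bounded, and it is Lipschitz in $A$ because $\rho$ is bounded. So strong solutions exist, are unique, and do not cross.

Let $A^s$ be the solution whose initial value makes $\Psi(s)=n$. By (3) and Lemma 3.2, this solution keeps $\Psi\le n$. As $\Psi$ is decreasing in $A$, it follows that $A^{s'}\ge A^s$ on $[s,\infty)$ whenever $s'<s$.

Moreover, $|A^s(s)|\le\|G(s)\|_\infty+\sqrt s\,F^{-1}(1)$, which tends to $0$ in mean square. So $A^s(t)$ is monotone and bounded in mean square as $s\downarrow0$, and it converges to a finite limit $A(t)$. By the Itô isometry and bounded convergence,
$$A(t)=\int_0^t\langle p(u,G(u)-A(u)\mathbf 1),dG(u)\rangle.$$
The continuous version of $A$ defines the required player.

## Appendix C. Missing Proofs for Section 4

**Proof of Lemma 4.1.** The guarantee gives $K(t)\le\Phi(t,\gamma\sqrt t\,\mathbf 1)<\infty$. The vector $R(t)$ has mean zero and is not almost surely zero, so some coordinate is positive with positive probability. Each summand of $\Phi(t,\cdot)$ is convex, and strictly convex on $(0,\infty)$. Hence
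$$K(t)\ge\mathbb E\,\Phi(t,R(t))>\Phi(t,0).$$
So the origin is interior to $C_t$, and $\nabla_x\Phi\ne0$ on $\partial C_t=\{\Phi(t,\cdot)=K(t)\}$. Every point of $C_t$ can be moved to $\partial C_t$ by adding a non-negative multiple of $\mathbf 1$.

**The potential moves at bounded speed.** While $(t,R(t))$ stays in a compact subset of $(0,\infty)\times\mathbb R^n$, the process $\Phi(t,R(t))$ is Lipschitz in $t$. The Lipschitz constant depends only on that set and on $w$.

To see this, mollify $\Phi$ and apply Itô's formula. The time derivatives and second space derivatives of the mollifications are uniformly bounded on the set, because $w$ is locally Lipschitz. The stochastic integrals converge to the one in (1), which vanishes.

**Steering.** Fix $s>0$, a point $x\in\partial C_s$, and a neighborhood $\mathcal N$ of $x$. We claim that there is $u_0>0$ with the following property. For every small $\beta>0$ there is $s'\in(s,s+\beta)$ such that, with positive probability,
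$$\Phi(s',R(s'))\ge K(s)-\beta\qquad\text{and}\qquad R(t)\in\mathcal N\quad\forall t\in[s',s+u_0].\tag{15}$$

By a *cylinder* we mean a set $\{x+v+\theta\mathbf 1:\ v\perp\mathbf 1,\ \|v\|\le r,\ |\theta|\le\theta_0\}$. Its top and bottom are the faces $\theta=\pm\theta_0$. Since $\langle\nabla_x\Phi(s,x),\mathbf 1\rangle>0$, there are a cylinder $Z\subset\mathcal N$ and $b>0$ such that
$$\Phi(s,\cdot)\ge K(s)+3b\ \text{ on the top},\qquad\Phi(s,\cdot)\le K(s)-3b\ \text{ on the bottom}.\tag{16}$$
We may assume that $3b\le K(s)-\Phi(s,0)$. Choose $u_0$ so small that two things hold on $[s,s+u_0]$. First, (16) holds for $\Phi(t,\cdot)$ with $2b$ in place of $3b$. Second, the potential changes by less than $b$ while $R$ stays in $Z$.

Let $\beta<\min\{b,u_0\}$. Choose a cylinder $Z'\supset Z$ so large that, with positive probability, $R(s)$ is interior to $Z'$ and $\Phi(s,R(s))>K(s)-\beta/2$. By making $Z'$ taller, we may assume that it also satisfies (16). Then choose $s'\in(s,s+\beta)$ so close to $s$ that, on $[s,s']$, these inequalities persist with $2b$ and the potential changes by less than $\beta/2$ while $R$ stays in $Z'$.

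The projection of $R$ onto $\mathbf 1^\perp$ equals that of $G$, so it is a non-degenerate Brownian motion. Given the event above, it has positive probability of staying in the open base of $Z'$ on $[s,s']$ and in the open base of $Z$ on $[s',s+u_0]$.

When this happens, $R$ cannot leave $Z'$ before $s'$, since it would have to cross the top or the bottom. So $|\Phi(s',R(s'))-K(s)|<\beta$. As $\Phi$ is monotone in the direction $\mathbf 1$, this places $R(s')$ inside $Z$. For the same reason as before, $R$ then stays in $Z$ until $s+u_0$. This proves (15).

**Part (i).** Suppose that $x\in\partial C_s$ has $\operatorname{quantile}(\varepsilon,x)>m\sqrt s$. For small $\mathcal N$ and $\beta$, (15) contradicts the guarantee at time $s'$. The bound extends to $C_s$ because quantiles are monotone.

**Part (ii).** By (i), the set $\{x\in C_t:\langle p,x\rangle\ge0\}$ is compact. So $h_t(p)$ is attained, necessarily on $\partial C_t$. At the maximizer, $\nabla_x\Phi$ is a positive multiple of $p$. Two points of $\partial C_t$ with different multiples would be strictly ordered in every coordinate, which is impossible. Equal multiples give equal points.

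**Part (iii).** Apply (15) with $x=x(s,p)$. For $t>s'$ we have $\langle p,R(t)\rangle\le h_t(p)$ almost surely. Since $R$ is a martingale, also $\langle p,R(s')\rangle\le h_t(p)$ almost surely. Shrinking $\mathcal N$ and $\beta$ gives $h_s(p)\le h_t(p)$ for all $t>s$.

All weights are positive near $(s,x)$, so (2) applies there. Letting $\beta\to0$ in (15) gives, for small $\mathcal N$ and small $u>0$,
$$K(s+u)\ge K(s)+u\inf_{[s,s+u]\times\mathcal N}(\partial_t\Phi+\Lambda D).$$
So the lower right derivative of $K$ at $s$ is at least $(\partial_t\Phi+\Lambda D)(s,x)$. For any $d<D(s,x)$ and all small $u>0$, it follows that
$$\Phi(s+u,x+ud\mathbf 1)=K(s)+u\,(\partial_t\Phi+\Lambda d)(s,x)+o(u)\le K(s+u).$$
Thus $h_{s+u}(p)\ge h_s(p)+ud$. ∎
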